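# Cramér Type Moderate Deviations for Linear Random Fields with a Given Variance Growth

Claude

*Autonomous unpublished manuscript*

**Abbreviated Title:** A staircase law for moderate deviations

**Abstract.** We ask how much of Cramér's theorem for a linear random field on $\mathbb Z^d$ is determined by the variances of its partial sums. Suppose that the innovations are i.i.d., the coefficients are square summable, and the sums over cubes of side $n$ have variance of order $n^{2H}$, where $0<H<d$. Write $H=q+h$ with $q$ an integer and $0\le h<1$. Under Cramér's condition, Cramér's formula holds for $x=o(n^{q/2+\min(h,1/2)})$, and the Berry–Esseen bound has order $n^{-q/2-\min(3h,1/2)}$. One logarithm is lost at $h=1/2$ and at $h=1/6$, respectively. For bounded innovations, the saddle point form of the formula holds for $x=o(n^{\lceil H\rceil/2})$. These exponents are staircase functions of $H$ and do not depend on $d$. Over the class of such fields, none of these ranges or rates can be improved by a factor tending to infinity.

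Keywords: Cramér type moderate deviation, Berry–Esseen bound, linear random field, long range dependence, negative dependence, mixed smoothness.

*MSC 2020 subject classification*: 60F10, 60G60, 60F05

## 1 Introduction

This paper concerns the accuracy of the normal approximation for linear random fields about which only second order information is available. The model result is due to Cramér (1938); see Petrov (1975, Chapter VIII). If $Z_N$ is the standardized sum of $N$ i.i.d. variables whose moment generating function is finite near zero, then for $0\le x=o(\sqrt N)$,

$$
\frac{P(Z_N\ge x)}{1-\Phi(x)}=\exp\Big\{\frac{x^3}{\sqrt N}\lambda\Big(\frac{x}{\sqrt N}\Big)\Big\}\Big(1+O\Big(\frac{x+1}{\sqrt N}\Big)\Big),\tag{1}
$$

where $\lambda$ is a power series. The formula contains three scales: its range $\sqrt N$, its error $N^{-1/2}$, and the normal zone $x=o(N^{1/6})$, in which the ratio tends to one.

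Let $X_j=\sum_{i\in\mathbb Z^d}a_i\varepsilon_{j-i}$ be a linear random field. Let $S_n$ be its sum over $\Gamma_n=[-n,n]^d\cap\mathbb Z^d$, and let $B_n=\operatorname{Var}S_n$. Beknazaryan, Sang and Xiao (2019, Theorem 3.1) proved (1) for $S_n/\sqrt{B_n}$, with $N=n^d$, for two classes of coefficients. In the first, the coefficients are summable with nonzero sum. In the second, they decay regularly like $|i|^{-\alpha}$, with $d/2<\alpha<d$. The range is $o(n^{d/2})$ in both cases, although the variances are very different. It arises as the quotient of $\sqrt{B_n}$ by the largest weight that an innovation receives in $S_n$. The numerator is a second order quantity, but the denominator is not. This suggests our question: *which range, error and normal zone are forced by the growth of $B_n$ alone?*

At the qualitative level the variance suffices. Ibragimov (1962) showed for $d=1$ that $B_n\to\infty$ implies the central limit theorem. Mallik and Woodroofe (2011) extended this to planar rectangles, by proving that the largest normalized weight is $O(B_n^{-1/10})$.

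The finer results known to us use more information. Peligrad et al. (2014) and Sang and Xiao (2018) express logarithmic normal zones through power sums of the weights, and evaluate these sums for summable or regularly varying coefficients. Merlevède and Peligrad (2008) obtain a moderate deviation principle from a condition on the largest weight. Djellout and Guillin (2001) and Ghosh and Samorodnitsky (2009) give other results on the logarithmic scale. The Berry–Esseen bounds for linear fields in Mielkaitis and Paulauskas (2011) and Giraudo (2017) require summability of the coefficients. The recent optimal Cramér type theorems of Jirak (2026) concern weakly dependent sequences with positive long-run variance.

We answer the question when $B_n\asymp n^{2H}$ with $0<H<d$. Put $q=\lfloor H\rfloor$ and $h=H-q$. Theorem 2.1 and its corollaries give the following.

| Quantity | Innovations | Order | Exceptional case |
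|---|---|---|---|
| Range of Cramér's formula | Cramér's condition | $n^{q/2+\min(h,1/2)}$ | divide by $\log n$ if $h=1/2$ |
| Normal zone | Cramér's condition | $n^{q/6+\min(h,1/6)}$ | divide by $(\log n)^{1/3}$ if $h=1/6$ |
| Berry–Esseen bound | finite third moment | $n^{-q/2-\min(3h,1/2)}$ | multiply by $\log n$ if $h=1/6$ |
| Range of the saddle point form | bounded | $n^{\lceil H\rceil/2}$ | none |

Theorem 2.2 shows that every entry is sharp in the worst case, including the logarithms. In particular, under Cramér's condition the variance forces the range $o(n^{d/2})$ exactly when $H>d-1/2$. A planar field with $B_n\asymp n^2$ is guaranteed only the Berry–Esseen rate $n^{-1/2}$, while an independent field has the rate $n^{-1}$. The results include negative memory, $H<d/2$, which the two classes above exclude.

The main tool is Theorem 2.3. It bounds the $\ell^p$ norms of the weights by $B_0,\dots,B_{n-1}$, for arbitrary square summable coefficients. Its proof combines a lower bound for averages of products of Dirichlet kernels with a known embedding for functions of mixed smoothness. The passage from weights to tails is a variant of the classical conjugate method. The extremal fields put large weights on thin slabs. This resembles the edge effects found for negatively dependent fields by Lahiri and Robinson (2016) and Surgailis (2019).

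We write $\|\cdot\|_p$ for the $\ell^p$ norm, and $\Phi,\varphi$ for the standard normal distribution function and density. The letters $c,C$ denote positive constants that do not depend on $n$ or $x$. The relation $u_n\asymp v_n$ means $cv_n\le u_n\le Cv_n$, and $u_n\sim v_n$ means $u_n/v_n\to1$. Section 2 states the results, Section 3 gives applications, and Section 4 contains the proofs.

## 2 Main results

Throughout, the $\varepsilon_j$ are i.i.d. with mean zero and variance one, and $a\in\ell^2(\mathbb Z^d)$ is real and nonzero. For $n\ge0$ put $T_na(j)=\sum_{i\in\Gamma_n}a_{i+j}$ and $b_n=T_na$. Then

$$
S_n=\sum_j b_{nj}\varepsilon_{-j},\qquad B_n=\|b_n\|_2^2>0 .
$$

Let $F_n(x)=P(S_n<x\sqrt{B_n})$. Our hypothesis on the field is

$$
B_n\asymp n^{2H},\qquad 0<H<d,\qquad q=\lfloor H\rfloor,\quad h=H-q.\tag{V}
$$

Let $L(u)=\log Ee^{u\varepsilon_0}$. We use the following scale of conditions on the innovations.

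- $(C_\infty)$: $L$ is finite near zero. This is Cramér's condition.
- $(C_p)$, for $2\le p<\infty$: $L$ is finite on $\mathbb R$ and $L''(u)\le C(1+|u|)^{p-2}$.

The conditions weaken as $p$ grows, and bounded variables satisfy $(C_2)$. For $1\le r<2$, let $\mu_r$ be the law of variance one with density proportional to $\exp(-c_r|y|^r)$. It satisfies $(C_p)$ with $1/p+1/r=1$. For $r=1$ this is clear. For $r>1$, the substitution $y=u^{p-1}t$ and Laplace's method give $L''(u)\sim cu^{p-2}$ as $u\to\infty$.

For $2<p\le\infty$ define

$$
s=\frac12-\frac1p,\qquad d_p(H)=q+\min\Big(\frac hs,\,1\Big),\qquad R_{n,p}=n^{d_p(H)/2}\quad\text{if }h\ne s .
$$

If $h=s$, let $R_{n,p}$ be $n^{d_p(H)/2}$ divided by $(\log n)^{1/(p-2)}$ when $p<\infty$, and by $\log n$ when $p=\infty$. The number $d_p(H)$ will take the place of the dimension. Finally, let

$$
\Psi_n(x)=\frac{x^2}2-\sup_{z\in\mathbb R}\Big\{zx-\log Ee^{zS_n/\sqrt{B_n}}\Big\}.
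$$

For i.i.d. sums, this is the exponent in (1).

**Theorem 2.1.** *Assume (V) and $(C_p)$ for some $2<p\le\infty$. There is $c>0$ such that, for large $n$ and $0\le x\le cR_{n,p}$,*

$$
\frac{1-F_n(x)}{1-\Phi(x)}=e^{\Psi_n(x)}\big(1+O(\delta_n(x))\big),\qquad |\Psi_n(x)|\le Cx^2\delta_n(x).\tag{2}
$$

*Here*

$$
\delta_n(x)=\frac{1+x}{R_{n,3}}+\Big(\frac{1+x}{R_{n,p}}\Big)^{p-2},
$$

*with the first term omitted if $p\le3$ and the second omitted if $p=\infty$. If $p=\infty$, then moreover*

$$
\Psi_n(x)=\frac{x^3}{R_{n,3}}\,\lambda_n\Big(\frac{x}{R_{n,\infty}}\Big),\tag{3}
$$

*where the power series $\lambda_n$ converge and are uniformly bounded in a disc that does not depend on $n$.*

Lower tails are covered by changing the sign of the innovations. Note that (2) implies

$$
\log(1-F_n(x))\sim-x^2/2\qquad\text{if }x\to\infty,\ x=o(R_{n,p}).\tag{4}
$$

Since $R_{n,3}^{1/3}\le R_{n,\infty}$ for large $n$, we obtain the normal zone.

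**Corollary 2.1.** *Assume (V) and $(C_\infty)$. For large $n$ and $0\le x\le cR_{n,3}^{1/3}$,*

$$
\frac{1-F_n(x)}{1-\Phi(x)}=1+O\Big(\frac{1+x^3}{R_{n,3}}\Big).
$$

Under $(C_2)$ we may take $p$ so close to $2$ that $R_{n,p}=n^{\lceil H\rceil/2}$. This gives the next corollary.

**Corollary 2.2.** *Assume (V) and $(C_2)$; for example, let the innovations be bounded. For $0\le x=o(n^{\lceil H\rceil/2})$,*

$$
1-F_n(x)=(1-\Phi(x))\,e^{\Psi_n(x)}(1+o(1)),\qquad |\Psi_n(x)|\le o(1)\,x^2 .
$$

The next theorem shows that these results are optimal. Beyond the stated ranges, even the crude relation (4) can fail. A tilde marks quantities belonging to coefficients $\tilde a\in\ell^2(\mathbb Z^d)$.

**Theorem 2.2.** *Let $a$ be any coefficients satisfying (V), and let $\omega_n\to\infty$.*

*(i) Let $2<p\le\infty$ and $1/p+1/r=1$, and let the innovations have law $\mu_r$. There is $\tilde a$ with $\tilde B_n\sim B_n$ such that, for $x_n=\omega_nR_{n,p}$,*

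$$
\limsup_{n\to\infty}x_n^{-2}\log(1-\tilde F_n(x_n))=0 .
$$

*(ii) Assume $(C_\infty)$ and $E\varepsilon_0^3\ne0$. There is $\tilde a$ with $\tilde B_n\sim B_n$ such that*

$$
\limsup_{n\to\infty}\ \omega_nR_{n,3}\sup_x|\tilde F_n(x)-\Phi(x)|=\infty .
$$

*If $H\ge1/6$, then in addition $(1-\tilde F_n)/(1-\Phi)$ does not tend to one uniformly on $[0,\omega_nR_{n,3}^{1/3}]$.*

*(iii) Let $P(\varepsilon_0=\pm1)=1/2$. There is $\tilde a$ satisfying (V) with the same $H$ such that, for $x_n=\omega_nn^{\lceil H\rceil/2}$,*

$$
\liminf_{n\to\infty}x_n^{-2}\log(1-\tilde F_n(x_n))<-1/2 .
$$

If $H<1/6$, then $R_{n,3}^{1/3}=R_{n,\infty}$, so part (i) with $p=\infty$ shows that the normal zone is sharp there too. Coefficients satisfying (V) exist for every $H\in(0,d)$. For example, take the tensor product of $d$ copies of the FARIMA coefficients of Section 3.2, with $\beta=H/d-1/2$.

Theorem 2.1 rests on an inequality that needs no hypothesis on the field. Put $p^*=p$ for $p<\infty$ and $p^*=1$ for $p=\infty$, and let

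$$
\bar B_l=2^{-l}\sum_{0\le k<2^l}B_k,\qquad \Delta_{n,p}=\Big(\frac{\|b_n\|_2}{\|b_n\|_p}\Big)^{1/(2s)} .
$$

**Theorem 2.3.** *Let $2<p\le\infty$ and $\nu\in\{0,\dots,d-1\}$. For every $a\in\ell^2(\mathbb Z^d)$ and $n\ge1$,*

$$
\|b_n\|_p\le C_{d,p}\,n^{\nu(1-s)}\Big(\sum_{1\le 2^l\le n}\big(2^{-(\nu+s)l}\bar B_l^{1/2}\big)^{p^*}\Big)^{1/p^*}.\tag{5}
$$

*In particular, (V) implies $\Delta_{n,p}\ge cR_{n,p}$ for $n\ge2$.*

Take $p=3$, apply Jensen's inequality to $\bar B_l^{3/2}$, and exchange the sums. The Berry–Esseen inequality for independent summands then gives the following.

**Corollary 2.3.** *If $E|\varepsilon_0|^3<\infty$, then for all $a$ and $n\ge1$,*

$$
\sup_x|F_n(x)-\Phi(x)|\le C_d\,E|\varepsilon_0|^3\min_{0\le\nu<d}\ \frac{n^{5\nu/2}}{B_n^{3/2}}\sum_{k=1}^n\Big(\frac{B_{k-1}}{k^{2\nu+1}}\Big)^{3/2}.
$$

*Under (V), the right side is $O(1/R_{n,3})$.*

## 3 Applications

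We first consider two families of fields. We then show how variances over other boxes remove the steps.

### 3.1 Fields with the variance of an independent field

Suppose that $B_n\asymp n^d$, so that $H=d/2$. The answer then depends on the parity of $d$. Under Cramér's condition, the range is $n^{d/4}$ for even $d$ and $n^{(d+1)/4}/\log n$ for odd $d$. The Berry–Esseen rate is $n^{-1/2}$ for $d=1,2$, it is $n^{-1}$ for $d=3,4$, and so on.

Applying Theorem 2.2 to the independent field shows that nothing better follows even from $B_n\sim(2n+1)^d$.

### 3.2 Fractionally integrated processes

Let $d=1$ and $\sum_{i\ge0}a_iz^i=(1-z)^{-\beta}$, with $|\beta|<1/2$ and $a_i=0$ for $i<0$. This is the FARIMA$(0,\beta,0)$ process of Hosking (1981). It satisfies (V) with $H=\beta+1/2$.

Let $\beta<0$. Under Cramér's condition, Theorem 2.1 gives the range $n^{\beta+1/2}$, and the normal zone is $o(n^{1/6})$ as long as $\beta>-1/3$. Under $(C_p)$ with $p<1/|\beta|$, and in particular for bounded innovations, (2) holds in the full range $o(\sqrt n)$.

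Some condition beyond Cramér's is needed for the full range. Since $b_{n,-n}=a_0=1$, we have $\Delta_{n,\infty}\le\sqrt{B_n}$. For Laplace innovations, Lemma 4.2 below therefore gives $\log(1-F_n(x))=o(x^2)$ whenever $x/n^{\beta+1/2}\to\infty$. Beknazaryan, Sang and Xiao (2019) mention FARIMA processes with $|\beta|<1/2$ as an application of their theorem. For $\beta<0$ its hypotheses are not met, and this example shows that its conclusion can fail.

### 3.3 Variances over boxes

Let $B(k)$ be the variance of the sum of the field over $\prod_{i=1}^d[-k_i,k_i]$. Consider the condition

$$
B(k)\le CB_n\prod_{i=1}^d\Big(\frac{k_i+1}{n}\Big)^{2\eta}\qquad\text{for all }n\ge1\text{ and }0\le k_1,\dots,k_d<n.\tag{6}
$$

**Theorem 3.1.** *Assume (6) with $\eta\ge1/2$ in place of (V). Then Theorem 2.1, Corollary 2.1 and the bound $O(1/R_{n,3})$ of Corollary 2.3 hold with every $R_{n,p}$ replaced by $n^{d/2}$. The only exception is that for $\eta=1/2$, $R_{n,\infty}$ is replaced by $n^{d/2}/(\log n)^d$.*

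For example, let $0<\gamma<d$, and let $\ell$ be positive, continuous and slowly varying. Suppose that

$$
|\operatorname{Cov}(X_0,X_j)|\le C(1+|j|)^{-\gamma}\ell(|j|),\qquad B_n\ge cn^{2d-\gamma}\ell(n).
$$

Fix $\gamma'\in(\gamma,d)$. For $j\in\Gamma_{2n}$, Potter's bound shows that the covariance is at most $Cn^{-\gamma}\ell(n)\prod_i(n/(1+|j_i|))^{\gamma'/d}$ in absolute value. Summing gives (6) with $\eta=1-\gamma'/(2d)>1/2$. Thus the long memory theorem of Beknazaryan, Sang and Xiao, where $\gamma=2\alpha-d$, extends to every linear field that obeys these two second order bounds.

Condition (6) holds with $\eta=1/2$ if the spectral density is bounded and $B_n\ge cn^d$. For summable coefficients with nonzero sum, their theorem gives the range $n^{d/2}$ without our logarithm.

## 4 Proofs

### Proof of Theorem 2.3

Write $\hat a$ for the Fourier transform of $a$ on $[-\frac12,\frac12]^d$, and let $\mathcal D_k(t)=\sin((2k+1)\pi t)/\sin(\pi t)$. By Parseval's identity,

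$$
B_k=\int|\hat a(\theta)|^2\prod_{i=1}^d\mathcal D_k(\theta_i)^2\,d\theta .
$$

For a multi-index $k\in\{0,1,\dots\}^d$ put $|k|=\sum_i k_i$. Let $P_k$ be the Fourier projection onto

$$
I_k=\{\theta:\ 2^{-k_i-2}<|\theta_i|\le2^{-k_i-1}\text{ for all }i\}.
$$

**Step 1: Averages of Dirichlet kernels.** We claim that for all $N\ge1$ and all $\theta$,

$$
\frac1N\sum_{k=0}^{N-1}\prod_{i=1}^d\mathcal D_k(\theta_i)^2\ge c_d\prod_{i=1}^d\min(N,|\theta_i|^{-1})^2.\tag{7}
$$

The difficulty is that a single index $k$ has to serve all coordinates.

By symmetry and continuity, assume $0<\theta_i\le1/2$. Write $\langle t\rangle$ for the distance from $t$ to $\mathbb Z$. Then

$$
|\mathcal D_k(\theta_i)|\ge\frac{2\langle(2k+1)\theta_i\rangle}{\pi\theta_i}.
$$

Define $\rho_0=1/2$, $Q_t=\lceil4/\rho_t\rceil^d$ and $\rho_{t+1}=1/(40dQ_t)$. One of the $d+1$ disjoint intervals $[\rho_{t+1},\rho_t)$, $0\le t\le d$, contains no $\theta_i$. Fix this $t$ and put $\rho=\rho_{t+1}$. Call $k\in[0,N)$ *bad for $i$* if

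$$
\langle(2k+1)\theta_i\rangle<\rho\min(1,N\theta_i).
$$

Divide the torus into $Q_t$ cubes of side at most $\rho_t/4$. One cube contains $k\theta$ for at least $N/Q_t$ indices $k\in[0,N)$. Subtracting the smallest of these indices, we get a set $A\subset[0,N)$ with $|A|\ge N/Q_t$ and $\langle k\theta_i\rangle\le\rho_t/4$ for all $k\in A$ and all $i$. If $\theta_i\ge\rho_t$ and $k\in A$, then $\langle(2k+1)\theta_i\rangle\ge\rho_t/2$. So no element of $A$ is bad for such an $i$.

Every other coordinate has $\theta_i<\rho$. There are two cases.

- If $N\theta_i\le1/4$, a bad $k$ satisfies $2k+1<\rho N$. So at most $\rho N$ indices are bad.
- If $N\theta_i>1/4$, the points $(2k+1)\theta_i$ come within $\rho$ of at most $2N\theta_i+2\le10N\theta_i$ integers. At most $\rho/\theta_i+1\le2\rho/\theta_i$ points lie within $\rho$ of each integer. So at most $20\rho N$ indices are bad.

Hence at least $N/Q_t-20d\rho N=N/(2Q_t)$ indices are bad for no $i$. For these, $|\mathcal D_k(\theta_i)|\ge(2\rho/\pi)\min(N,1/\theta_i)$ for every $i$. Since $t\le d$, this proves (7).

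**Step 2: An embedding.** For $f\in\ell^2(\mathbb Z^d)$ we have

$$
\|f\|_p^{p^*}\le C\sum_k\big(2^{-s|k|}\|P_kf\|_2\big)^{p^*}.\tag{8}
$$

This is a lattice version of an inequality of Temlyakov (1986); see also Hansen and Vybíral (2009). We include a proof. The Cauchy–Schwarz inequality gives $\|P_kf\|_\infty\le2^{-|k|/2}\|P_kf\|_2$, which settles $p=\infty$.

For $p<\infty$ we allow $f$ to take values in a Hilbert space, and begin with $d=1$. Put $u_k=|P_kf|$ and $v_k=2^{-sk}\|u_k\|_2$. Interpolating between $\ell^2$ and $\ell^\infty$ gives

$$
\|u_k\|_t\le2^{k(1/t-1/p)}v_k,\qquad 2\le t\le\infty .
$$

Choose an integer $N\ge p$ such that $t=p(N-1)/N\ge2$. Then $|f|^p\le(\sum_ku_k^{p/N})^N$. For $k_1\le\dots\le k_N$, Hölder's inequality gives

$$
\sum_j\prod_{i=1}^Nu_{k_i}(j)^{p/N}\le\|u_{k_N}\|_\infty^{p/N}\prod_{i<N}\|u_{k_i}\|_t^{p/N}\le2^{-(k_N-k_1)/N^2}\max_iv_{k_i}^p .
$$

Once one entry and the difference $k_N-k_1=m$ are fixed, there are at most $(2m+1)^{N-1}$ such tuples. Summation proves (8) for $d=1$.

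For $d>1$, apply the one-dimensional inequality in the first coordinate. Then regard $P_{k_1}f$ as a Hilbert space valued function of the other $d-1$ coordinates, and use induction.

**Step 3: Comparison of scales.** Let $2^m\le n<2^{m+1}$, and put

$$
w_k(l)=\|P_ka\|_2\prod_{i=1}^d2^{\min(k_i,l)} .
$$

On $I_k$ we have $|\mathcal D_n(\theta_i)|\le4\cdot2^{\min(k_i,m)}$. Integrating (7) with $N=2^l$ against $|\hat a|^2$ over $I_k$ gives a bound in the other direction. Thus

$$
\|P_kb_n\|_2\le4^dw_k(m),\qquad w_k(l)\le C\bar B_l^{1/2}\quad\text{for all }l\ge0.\tag{9}
$$

By (8), it suffices to bound $\sum_k(2^{-s|k|}w_k(m))^{p^*}$. The estimates are symmetric in the coordinates, so at the cost of a factor $d!$ we may assume $k_1\ge\dots\ge k_d$.

We use (9) at the scale $l=\min(k_{\nu+1},m)$. For $i\le\nu$ we have $\min(k_i,l)=l$. For $i>\nu$ we have $\min(k_i,l)=\min(k_i,m)$. Therefore

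$$
2^{-s|k|}w_k(m)\le C\,\bar B_l^{1/2}\,2^{-\nu l-sk_{\nu+1}}\prod_{i\le\nu}2^{\min(k_i,m)-sk_i}\prod_{i>\nu+1}2^{-sk_i}.
$$

Raise this to the power $p^*$ and sum over all $k_i\ge0$, dropping the ordering. As $0<s<1$, each $i\le\nu$ contributes at most $Cn^{(1-s)p^*}$, and each $i>\nu+1$ contributes a constant. The sum over $k_{\nu+1}$ is at most a constant times the sum in (5), because the terms with $k_{\nu+1}\ge m$ form a geometric series. This proves (5).

Under (V), take $\nu=q$. We obtain $\|b_n\|_p\le CU_{n,p}$, where

$$
U_{n,p}:=n^HR_{n,p}^{-2s}=n^{q(1-s)}\times\begin{cases}1,&h<s,\\(\log n)^{1/p^*},&h=s,\\ n^{h-s},&h>s.\end{cases}\tag{10}
$$

Hence $\Delta_{n,p}\ge cR_{n,p}$. ∎

### Proof of Theorem 2.1

Let $W=\sum_j\tau_j\varepsilon_j$ with $\sum_j\tau_j^2=1$, and put

$$
K(z)=\sum_jL(z\tau_j),\qquad \Psi(x)=\frac{x^2}2-\sup_z\{zx-K(z)\}.
$$

Fix $u_0\in(0,1]$ such that $L$ is analytic in a neighborhood of the disc $|u|\le u_0$. Let $g(u)=u$ on $[0,1]$. If $p<\infty$, let $g(u)=u^{p-2}$ for $u>1$.

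**Lemma 4.1.** *Assume $(C_p)$ with $2<p\le\infty$. Let $x\ge0$ and $y=1+x$. If $p=\infty$, assume also that $2y\|\tau\|_\infty\le u_0$. Put $\delta=\sum_j\tau_j^2g(y|\tau_j|)$. If $\delta\le c$, then*

$$
P(W\ge x)=(1-\Phi(x))e^{\Psi(x)}(1+O(\delta)),\qquad|\Psi(x)|\le Cx^2\delta .
$$

*The constants depend only on $p$ and the law of $\varepsilon_0$.*

**Step 1: The conjugate measure.** We have $|L''(u)-1|\le Cg(|u|)$ for all real $u$ if $p<\infty$, and for $|u|\le u_0$ if $p=\infty$. Consequently $|K''(z)-1|\le C\delta\le1/2$ for $|z|\le2y$. The equation $K'(z)=x$ thus has a root $z=x(1+O(\delta))\in[x/2,2x]$. By convexity,

$$
\Psi(x)=K(z)-\frac{z^2}2+\frac{(z-x)^2}2=O(x^2\delta).\tag{11}
$$

The finite products of the variables $\exp\{z\tau_j\varepsilon_j-L(z\tau_j)\}$ form a martingale that is bounded in $L^{1+\epsilon}$ for some $\epsilon>0$. Hence $d\bar P=e^{zW-K(z)}dP$ is a probability measure. Under $\bar P$ the $\varepsilon_j$ are independent with variances $L''(z\tau_j)$, and $W$ has mean $x$. With $\phi(t)=e^{-zt}\mathbf 1\{t\ge0\}$,

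$$
P(W\ge x)=e^{\Psi(x)-x^2/2}\,\bar E\phi(W-x).\tag{12}
$$

**Step 2: Small and large weights.** Write $W-x=W_1+W_2$. Here $W_1$ is the $\bar P$-centered sum over the indices with $y|\tau_j|\le1$, and $W_2$ is the centered sum over the others. Then $\bar EW_2^2\le C\delta$, and so $v^2:=\bar EW_1^2=1+O(\delta)$.

The innovations in $W_1$ have uniformly bounded third absolute moments under $\bar P$. By the Berry–Esseen inequality, the Kolmogorov distance between $W_1$ and $N(0,v^2)$ is at most

$$
C\sum_{y|\tau_j|\le1}|\tau_j|^3\le C\delta/y .
$$

The function $\phi$ has total variation at most $2$. Conditioning on $W_2$ therefore gives

$$
\bar E\phi(W-x)=\bar EG(W_2)+O(\delta/y),\qquad G(w)=\int_0^\infty e^{-zt}\,\frac1v\varphi\Big(\frac{t-w}v\Big)dt .
$$

Differentiation under the integral gives $|G''|\le C/(1+z)\le C/y$. Since $W_2$ is centered, $\bar EG(W_2)=G(0)+O(\delta/y)$.

Now $G(0)=\psi(zv)$, where $\psi(t)=e^{t^2/2}(1-\Phi(t))$. On $[0,\infty)$ we have $\psi(t)\asymp(1+t)^{-1}$ and $|\psi'(t)|\le C(1+t)^{-2}$. As $zv=x(1+O(\delta))$, it follows that $\bar E\phi(W-x)=\psi(x)(1+O(\delta))$. Together with (11) and (12), this proves the lemma.

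**Step 3: Application to $S_n$.** Take $\tau_j=b_{n,-j}/\sqrt{B_n}$. Theorem 2.3 gives

$$
\|\tau\|_\infty\le C/R_{n,\infty},\qquad \|\tau\|_p^p=\Delta_{n,p}^{2-p}\le CR_{n,p}^{2-p}\quad(2<p<\infty).
$$

We have $g(u)\le u^{p-2}$ if $p\le3$, and $g(u)\le u+u^{p-2}$ if $3<p<\infty$. If $p=\infty$, then $\delta=y\|\tau\|_3^3$. So in every case $\delta\le C\delta_n(x)$.

Also $R_{n,p}\to\infty$, and $R_{n,3}\ge R_{n,p}$ for $p\ge3$ and large $n$. The lemma therefore applies for $0\le x\le cR_{n,p}$, and gives (2).

Let $p=\infty$. For complex $z$ with $|z|\le cR_{n,\infty}$, and $c$ small,

$$
|K''(z)-1|\le C|z|\,\|\tau\|_3^3\le1/2 .
$$

For complex $x$ with $|x|\le cR_{n,\infty}/2$, the map $z\mapsto x+z-K'(z)$ is then a contraction of the disc $|z|\le2|x|$. Its fixed point is analytic in $x$ and satisfies $|z-x|\le C|x|^2\|\tau\|_3^3$. By the identity in (11), $\Psi_n$ extends analytically, with $|\Psi_n(x)|\le C|x|^3/R_{n,3}$. This proves (3). ∎

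For later use, put $\kappa=E\varepsilon_0^3\sum_j\tau_j^3$ and $\zeta=\|\tau\|_4^4$. The Cauchy–Schwarz inequality gives $\|\tau\|_3^6\le\zeta$. Taylor's formula and (11) now yield

$$
K(z)=\frac{z^2}2+\frac{\kappa z^3}6+O(\zeta|z|^4),\qquad\Psi_n(x)=\frac{\kappa x^3}6+O(\zeta x^4),\tag{13}
$$

for $|z|\le u_0/\|\tau\|_\infty$ and $0\le x\le cR_{n,\infty}$.

### Proof of Theorem 2.2

We may assume $\omega_n\ge1$. We begin with a lower bound of the kind used by Gluskin and Kwapień (1995).

**Lemma 4.2.** *Let $2<p\le\infty$ and $1/p+1/r=1$, and let the innovations have law $\mu_r$. Along any sequence on which $x/\Delta_{n,p}\to\infty$, we have $\log(1-F_n(x))=o(x^2)$.*

*Proof.* Let $\tau$ be the normalized weights. By duality, there are $y_j\ge0$ with

$$
\sum_j|\tau_j|y_j=2x,\qquad \sum_jy_j^r=Y:=\big(2x/\|\tau\|_p\big)^r .
$$

Since $2sr=2-r$, we have $Y=2^rx^r\Delta_{n,p}^{2-r}=o(x^2)$. Also $x\to\infty$, because $\Delta_{n,p}\ge1$.

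Let $J=\{j:y_j\ge1\}$, a finite set. Then $\sum_{j\notin J}|\tau_j|y_j\le Y^{1/2}\le x$ eventually, so $\sum_{j\in J}|\tau_j|y_j\ge x$. For $y\ge1$ we have $P(\varepsilon_0\ge y)\ge e^{-Cy^r}$. By symmetry and independence,

$$
1-F_n(x)\ge\frac12\prod_{j\in J}P(\varepsilon_0\ge y_j)\ge\frac12e^{-CY}.\qquad∎
$$

**Step 1: Test coefficients.** For $f\ge0$ supported in $[-n,n]\cap\mathbb Z$, put

$$
\bar f=2f+f(\cdot-2n-1),\qquad A_nf=\bar f-\bar f(\cdot-1).
$$

In dimension one, $T_kA_nf(j)=\bar f(j+k)-\bar f(j-k-1)$. Hence

$$
\|T_kA_nf\|_2\le3\|f-f(\cdot-2k-1)\|_2 .
$$

For $k=n$, this function consists of three disjointly supported translates of $f$, with multipliers $2,-1,-1$. Therefore

$$
\|T_nA_nf\|_p\ge\|f\|_p,\qquad\sum_j(T_nA_nf(j))^3=6\|f\|_3^3.\tag{14}
$$

For integers $1\le M\le n$, let $t_M(j)=M^{-1/2}(M-|j|)_+$. Then $\|t_M\|_2\le M$ and $\|t_M-t_M(\cdot-1)\|_2=\sqrt2$. Also $t_M\ge\sqrt M/2$ on $|j|\le M/2$. It follows that

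$$
\|T_kA_nt_M\|_2\le12\min(k+1,M),\qquad\|t_M\|_p\ge\tfrac12M^{1/2+1/p}.\tag{15}
$$

We use the tensor products

$$
a^{(n)}=(A_nt_n)^{\otimes q}\otimes A_nf_n\otimes(A_nt_1)^{\otimes(d-q-1)}.\tag{16}
$$

The operators $T_k$ act separately on the factors.

For parts (i) and (ii), take $f_n=t_1$ if $h=0$, and

$$
f_n=\sum_{1\le2^l\le n}2^{(h-1)l}t_{2^l}\qquad\text{if }h>0 .
$$

By (15), $\|T_kA_nf_n\|_2\le C(k+1)^h$. The first and last terms of the sum show that $\|f_n\|_p\ge c\max(1,n^{h-s})$.

If $h=s$, we can say more. For $p=\infty$ we have $f_n(0)\ge c\log n$. For $p<\infty$ and $1\le|j|\le n/4$, the term with $2|j|\le2^l<4|j|$ gives $f_n(j)\ge c|j|^{-1/p}$. In both cases $\|f_n\|_p\ge c(\log n)^{1/p^*}$ for large $n$.

Comparing with (10) and using (14), we obtain

$$
\|T_ka^{(n)}\|_2\le C(k+1)^H,\qquad\|T_na^{(n)}\|_p\ge cU_{n,p},\qquad\sum_j(T_na^{(n)}(j))^3\ge cU_{n,3}^3.\tag{17}
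$$

**Step 2: Passing to a fixed field.** Let $\mathcal E$ be the space of real $e\in\ell^2(\mathbb Z^d)$ with $\|T_ke\|_2=o(k^H)$. It is a Banach space under the norm

$$
\|e\|_{\mathcal E}=\sup_{k\ge0}\,(k+1)^{-H}\|T_ke\|_2 .
$$

By (15) and (17), the $a^{(n)}$ form a bounded sequence in $\mathcal E$. For every $e\in\mathcal E$, the coefficients $\tilde a=a+e$ satisfy $\tilde B_n\sim B_n$.

We claim that there is $e\in\mathcal E$ with

$$
\limsup_n\ \omega_n^{2s}\,\|T_n(a+e)\|_p/U_{n,p}=\infty.\tag{18}
$$

Otherwise, the Banach–Steinhaus theorem would bound the norm of $T_n:\mathcal E\to\ell^p$ by $C\omega_n^{-2s}U_{n,p}$. This contradicts (17).

Likewise, there is $e\in\mathcal E$ with

$$
\limsup_n\ \omega_n\Big|\sum_j(T_n(a+e)(j))^3\Big|\Big/U_{n,3}^3=\infty.\tag{19}
$$

Otherwise, Baire's theorem would give a ball in $\mathcal E$ on which these continuous cubic polynomials in $e$ are bounded by $CU_{n,3}^3/\omega_n$ for all large $n$. Take their third finite difference with increment $\epsilon a^{(n)}$, for a small fixed $\epsilon>0$. It equals $6\epsilon^3\sum_j(T_na^{(n)}(j))^3$, which again contradicts (17).

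**Step 3: Parts (i) and (ii).** By (18), $\tilde\Delta_{n,p}=o(\omega_nR_{n,p})$ along a subsequence. Lemma 4.2 now gives (i).

For (ii), we may decrease $\omega_n$ and assume $\omega_n\le\log\log n$ for large $n$. Take $e$ from (19), and let $\tau,\kappa,\zeta,W$ refer to $\tilde a$. Along a subsequence we have $|\kappa|\omega_nR_{n,3}\to\infty$. On the other hand, Theorem 2.3 gives

$$
\zeta\le\|\tau\|_\infty\|\tau\|_3^3\le\frac{C}{R_{n,\infty}R_{n,3}} .
$$

So $\zeta=o(|\kappa|)$ along this subsequence.

For large $n$ and all real $t$,

$$
Ee^{itW}=e^{-t^2/2}\big(1-i\kappa t^3/6\big)+O\big(\zeta(t^4+t^6)\big).
$$

For $|t|\le\zeta^{-1/6}$ this follows from (13), since $\|\tau\|_\infty\le\zeta^{1/4}$ and $\kappa^2\le C\zeta$. For larger $|t|$ it is trivial.

The function $u(y)=ye^{-y^2/2}=\int t\sin(ty)\varphi(t)\,dt$ is odd and has bounded variation. The last expansion gives $Eu(W)=-c\kappa+O(\zeta)$, with an absolute constant $c>0$. Hence

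$$
|\kappa|\le C\sup_x|\tilde F_n(x)-\Phi(x)|+C\zeta ,
$$

which proves the first assertion.

If $H\ge1/6$, then $R_{n,3}^{1/3}/R_{n,\infty}=O((\log n)^{-1/3})$. Along the subsequence take $x=|\kappa|^{-1/3}$, which is eventually at most $(\omega_nR_{n,3})^{1/3}$. Then $x=o(R_{n,\infty})$ and $\zeta x^4\to0$. By (2) and (13), the logarithm of the tail ratio at $x$ is $\pm1/6+o(1)$. This proves the second assertion.

**Step 4: Part (iii).** Let $M_n=n$ if $h>0$, and $M_n=\lfloor\min(n,\omega_n)\rfloor$ if $h=0$. Use (16) with $f_n=M_n^{h-1}t_{M_n}$, and put

$$
\phi_n(k)=(k+1)^{-H}\|T_ka^{(n)}\|_2 .
$$

By (14) and (15), these functions have the following properties:

- they are uniformly bounded, and $\phi_n(n)\ge c_0$ for some $c_0>0$;
- $\phi_n(k)\to0$ as $n\to\infty$ for fixed $k$;
- $\phi_n(k)\to0$ as $k\to\infty$ for fixed $n$.

The support $G_n$ of $T_na^{(n)}$ has at most $Cn^qM_n=o(x_n^2)$ points.

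Choose inductively $1=k_1<k_2<\cdots$ and $n_1<n_2<\cdots$ such that

$$
\phi_{n_i}(k)\le c_02^{-i-1}\qquad\text{for }k\notin[k_i,k_{i+1}).
$$

Necessarily $n_i\in[k_i,k_{i+1})$. The series $e=\sum_ia^{(n_i)}$ converges in $\ell^2$, by the case $k=0$. It satisfies

$$
\|T_ke\|_2\le C(k+1)^H,\qquad\|\mathbf 1_{G_{n_i}}T_{n_i}e\|_2\ge\tfrac12c_0n_i^H .
$$

For small $\epsilon>0$, both $a+\epsilon e$ and $a-\epsilon e$ satisfy (V). By the triangle inequality, one of them, say $\tilde a$, has the following property. There is $\rho\in(0,1)$ such that, for infinitely many $n$, the weights in $G_n$ carry at least the fraction $\rho$ of $\tilde B_n$.

These weights contribute at most $|G_n|^{1/2}=o(x_n)$ to the standardized sum, since $|\varepsilon_j|=1$. Hoeffding's inequality for the remaining weights gives, along these $n$,

$$
1-\tilde F_n(x_n)\le\exp\Big\{-\frac{(1-o(1))\,x_n^2}{2(1-\rho)}\Big\}.
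$$

This proves (iii). ∎

### Proof of Theorem 3.1

Let $m$ and $w_k(m)$ be as in the proof of Theorem 2.3. Apply the one-dimensional case of (7) in each coordinate, with $N_i=2^{\min(k_i,m)}$. It shows that $w_k(m)^2$ is at most a constant times the average of $B(j)$ over $0\le j_i<N_i$. By (6),

$$
w_k(m)\le C\sqrt{B_n}\prod_i2^{-\eta(m-k_i)_+}.
$$

Together with (8) and (9), this gives

$$
\|b_n\|_p\le C\sqrt{B_n}\Big(\sum_{l\ge0}2^{-\eta(m-l)_+-sl}\Big)^d .
$$

The sum is $O(n^{-s})$ if $\eta>s$, and $O(n^{-1/2}\log n)$ if $\eta=s=1/2$. So $\Delta_{n,p}\ge cn^{d/2}$ in the first case, and $\Delta_{n,\infty}\ge cn^{d/2}/(\log n)^d$ in the second. Step 3 in the proof of Theorem 2.1 applies with these bounds, and the corollaries follow as before. ∎
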